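# Functional regression under feedback: normality in time average, and shortest local confidence sets for Gaussian regimes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the regression of a scalar on a functional covariate that may depend in any way on past observations. The regression function is Hölder with known exponent. The errors are martingale differences with constant variance and a bounded conditional moment of order greater than two. In any semi-normed space, we construct a local average whose studentized errors at the incoming covariates have an asymptotically normal empirical distribution. The only condition on the covariates is that the oracle error rate tends to zero on average. The standard error exceeds that rate by an arbitrarily slowly growing factor.

We then determine the price of feedback for rules that treat each of countably many Gaussian regimes, of unit variance, using only its own responses. When the standard error may be $s$ times the classical one, the best worst-case distance to normality is of order $s^{-2}$. The shortest randomized confidence sets with time-averaged coverage $1-\alpha$ under all designs have mean length asymptotic to $\ell_\alpha/\sqrt N$ at fixed sample size $N$. Here $\ell_\alpha$ is the value of an explicit Brownian stopping problem.

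**Keywords:** Non-parametric regression, functional data, non-stationarity, feedback, confidence sets, optimal stopping.

**AMS subject classification:** 62G08, 62G15, 62G20, 60G40.

## 1 Introduction

We observe sequentially
$$Y_i=\phi(X_i)+\sigma\varepsilon_i,\qquad i\ge1,\tag{1}$$
where $X_i$ belongs to a semi-normed space $(\mathcal D,\|\cdot\|)$ and may depend on the whole past. Before seeing $Y_i$, we want a confidence statement about $\phi(X_i)$.

For stationary mixing functional data, Masry [2] proved that the Nadaraya-Watson estimator is asymptotically normal at a fixed point. Aspirot, Bertin and Perera [1] extended this to $X_i=\varphi(\xi_i,Z_i)$, with $\xi$ stationary and $Z$ an independent sequence of finitely many regimes having limiting frequencies. Both results require control of dependence and of small ball probabilities. See [3] for recent work in metric spaces.

In the Internet application of [1], an interval is computed at every step, at the covariate that has just arrived. A theorem at a fixed point does not cover this. Moreover, if the network reacts to the measured delays, the covariates are no longer independent of the errors.

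Under such feedback, normal limits are usually derived from a stability condition on the design [4], which natural algorithms violate [5]. Without it, one has risk bounds with random rates in $\mathbb R^d$ [6], and time-uniform intervals whose multiplier grows with the sample size or the horizon [7, 8]. Growing multipliers are also necessary for kernel ridge regression at a prescribed point [9, 10].

We measure instead the proportion of wrong statements over time, in the spirit of the false coverage rate [11]. Online conformal methods [12] control this proportion for $Y_i$ by reacting to their misses. Here the misses cannot be seen, because $\phi(X_i)$ is never observed.

Our first goal is to remove the structural assumptions on the covariates. We assume a Hölder function $\phi$ and homoscedastic martingale errors with more than two moments. Theorem 1 gives normality in time average, at nearly the oracle rate, whenever this rate tends to zero on average. Theorem 2, for known smoothness and variance, gives valid intervals whose average ratio to the oracle rate is bounded independently of $\mathcal D$. We use windows built online, because the usual moving window can fail completely (Proposition 4).

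Our second goal is the exact cost of feedback. We study it for Gaussian responses of unit variance in countably many regimes, where there is no smoothing bias. Let $\gamma$ and $\Phi$ be the standard normal density and distribution function, let $B$ be a Brownian motion, and put
$$\ell_\alpha=\sup_\tau\,E\int_0^\tau\Big(1_{\{t\,\gamma(B_t/\sqrt t)<1\}}-\alpha\Big)\,dt,\tag{2}$$
where $\tau$ ranges over bounded stopping times. Restricted to deterministic times, this supremum is the classical length $2z$, with $z=\Phi^{-1}(1-\alpha/2)$. Theorem 4 shows that $\ell_\alpha$ is the optimal mean length constant among all rules that use only the responses of the current regime and are valid under feedback. For estimators using the same responses, Theorem 3 gives the sharp order of the trade-off between normality and efficiency.

Several ideas are borrowed. Design-dependent oracle rates appear in [6], and partitions grown online in [13, 14]. The proof of Theorem 4 combines Pratt's identity [15] with the running minimum of a Gittins-type index, as in Weber [16] and Bank and El Karoui [17].

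Section 2 introduces the cells and the stopping problem. Section 3 states the assumptions and the theorems, Section 4 returns to network monitoring, and Section 5 contains the proofs.

## 2 Preliminaries

### 2.1 Notion of oracle rate and online cells

Fix $\beta\in(0,1]$. Then $d(x,x')=\|x-x'\|^\beta$ satisfies the triangle inequality. Let $V_i(r)=\mathrm{card}\{j\le i: d(X_j,X_i)\le r\}$.

**Definition 1.** *The oracle rate at time $i$ is $R_i=\inf_{r>0}\max\{r,V_i(r)^{-1/2}\}$. The level $k_i$ is the largest integer $k\ge0$ such that $V_i(2^{-k})\ge4^k$.*

Thus $R_i$ is the best balance of bias and standard deviation over all bandwidths at $X_i$. The definition gives
$$2^{-k_i-1}\le R_i\le2^{-k_i},\qquad 4^{k_i}\le i.\tag{3}$$

**Definition 2.** *The times are grouped recursively into cells. If some earlier founder $a$ satisfies $k_a=k_i$ and $d(X_a,X_i)\le4\cdot2^{-k_i}$, then $i$ joins the cell of the first such $a$. Otherwise $i$ founds a new cell.*

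We write $\mathcal L_n$ for the set of founders up to time $n$, and $N_i$ for the number of members of the cell of $i$ that precede $i$. A cell of level $k$ has $d$-diameter at most $8\cdot2^{-k}$. The following inequality replaces all assumptions on dimension or entropy.

**Proposition 1.** *For every sequence in $\mathcal D$ and every $n$, we have $\sum_{a\in\mathcal L_n}4^{k_a}\le 4n/3$.*

### 2.2 An optimal stopping problem

Fix $\alpha\in(0,1)$. For $t,y>0$ put
$$U_t=\frac{B_t}{\sqrt t},\qquad \Lambda_t=\frac1{t\gamma(U_t)},\qquad A^y_t=\int_0^t\big(1_{\{\Lambda_s>y\}}-\alpha\big)ds .$$
With $A=A^1$, formula (2) reads $\ell_\alpha=\sup_\tau EA_\tau$.

**Definition 3.** *The index $g(u)\in(0,\infty]$ is the infimum of the $y>0$ such that $E[A^y_\tau-A^y_1\mid B_1=u]\le0$ for all bounded stopping times $\tau\ge1$. We set*
$$q_t=\inf_{0<s\le t}g(U_s)/s .$$

**Proposition 2.** *The number $\ell_\alpha$ is finite, and:*

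*(i) for every bounded stopping time $\tau$, $E\int_0^\tau1_{\{\Lambda_t>q_t\}}dt\le\alpha E\tau$;*

*(ii) for every $t>0$, $E\big[t\Lambda_t1_{\{\Lambda_t\le q_t\}}\big]=\ell_\alpha$.*

**Proposition 3.** *We have $2z<\ell_\alpha\le3\sqrt{\log(1/\alpha)}$. As $\alpha\to0$,*
$$\ell_\alpha=2z+\frac{4\log z}{z}+O(1/z).$$

## 3 Results

### 3.1 Assumptions

Let $(\mathcal F_i)$ be a filtration and let $\sigma>0$.

$(A_1)$ The variable $X_i$ and its distances to earlier covariates are $\mathcal F_{i-1}$-measurable, and $\varepsilon_i$ is $\mathcal F_i$-measurable. For some constants $p\in(2,3]$ and $C$,
$$E(\varepsilon_i|\mathcal F_{i-1})=0,\qquad E(\varepsilon_i^2|\mathcal F_{i-1})=1,\qquad E(|\varepsilon_i|^p|\mathcal F_{i-1})\le C.$$

$(A_2)$ For all $x,x'$, we have $|\phi(x)-\phi(x')|\le L\|x-x'\|^\beta$.

$(A_3)$ The averages $n^{-1}\sum_{i\le n}ER_i$ tend to zero.

**Remarks on the assumptions:**

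- Assumption $(A_1)$ allows arbitrary feedback. Unlike the assumptions of [1], it excludes serially correlated errors.
- The order $R_i$ cannot be improved, even for a deterministic design and Gaussian errors. For $r<R_i$, the function $(r-d(\cdot,X_i))_+$ has sum of squares at most $1$ on $X_1,\dots,X_i$, so it cannot be reliably distinguished from $0$.
- Assumption $(A_3)$ holds if the averaged laws of $X_1,\dots,X_n$ are tight. Indeed, a compact set splits into finitely many pieces of $d$-diameter at most $2^{-k}$, and each piece receives fewer than $4^k$ covariates of level below $k$. This covers the covariates of [1] in any separable Banach space, whatever the behaviour of their regime sequence.

### 3.2 Asymptotic normality and intervals at the oracle rate

Choose integers $m_k\ge2$ with $m_k\to\infty$ and $m_k4^{-k}\to0$. If $N_i\ge m_{k_i}$, let $J_i$ consist of the last $m_{k_i}$ members of the cell of $i$ before $i$. Let $\widehat\phi_i$ and $\widehat\sigma_i^2$ be the empirical mean and variance of $(Y_j)_{j\in J_i}$, and put
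$$T_i=\sqrt{m_{k_i}}\;\frac{\widehat\phi_i-\phi(X_i)}{\widehat\sigma_i}.$$
We set $T_i=0$ when this is undefined. The construction uses neither $L$ nor $\sigma$.

**Theorem 1.** *Under $(A_1)$–$(A_3)$,*
$$\sup_{u\in\mathbb R}\Big|\frac1n\sum_{i\le n}1_{\{T_i\le u\}}-\Phi(u)\Big|\longrightarrow0\quad\text{in probability.}$$

By (3), the standard error $\sigma m_{k_i}^{-1/2}$ is at most $2\sigma s_{k_i}R_i$, where $s_k=2^km_k^{-1/2}$ may diverge as slowly as we wish. A diverging factor is already used in [1] to remove the bias. Here it also absorbs the feedback.

If only coverage is wanted, this factor is unnecessary. For $N_i\ge1$, let $I_i$ be the interval centered at the mean of all earlier responses in the cell of $i$, with half-length
$$w_i=8L2^{-k_i}+2\sigma(\alpha N_i)^{-1/2}.$$
For $N_i=0$, let $I_i=\mathbb R$.

**Theorem 2.** *Under $(A_1)$ and $(A_2)$, for every $n$,*
$$\frac1n\sum_{i\le n}P\big(\phi(X_i)\notin I_i\big)\le\alpha,\qquad \frac1n\sum_{i\le n,\ N_i\ge1}\frac{w_i}{R_i}\le16L+\frac{10\sigma}{\sqrt\alpha}.$$
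*If $(A_3)$ also holds, the expected number of $i\le n$ with $N_i=0$ is $o(n)$.*

### 3.3 The price of feedback for Gaussian regimes

We now consider
$$Y_i=\theta_{Z_i}+\varepsilon_i.\tag{4}$$
Here $\theta_1,\theta_2,\dots$ are unknown real numbers, the regime $Z_i\in\mathbb N$ is observed and $\mathcal F_{i-1}$-measurable, and $\varepsilon_i$ is standard normal and independent of $\mathcal F_{i-1}$. The cells are now the regimes, so $N_i$ counts the earlier visits to $Z_i$. A design is *admissible* if the expected number of regimes visited by time $n$ is $o(n)$.

A *procedure* makes a report at time $i$ from the past data and $Z_i$. It may use randomization independent of the data. It is a *local rule* if the report depends on the data only through the $N_i$ earlier responses of the current regime. For a local rule, a subscript $N$ refers to the report based on $N$ responses, and $E_\theta$ refers to independent $N(\theta,1)$ responses.

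Suppose first that a local rule reports an estimate $\widehat\theta_N$ and a standard error $\widehat s_N>0$. Let $T_i$ be its studentized error at time $i$, with $T_i=0$ if $N_i=0$. Define
$$\Delta=\sup\ \limsup_{n\to\infty}\Big|\frac1n\sum_{i\le n}P(T_i\le u)-\Phi(u)\Big|,$$
where the supremum is over $u$, the means, and the admissible designs.

**Theorem 3.** *In model (4), let $s>1$. Every local rule with $\widehat s_N\le s/\sqrt N$ for all large $N$ satisfies $\Delta\ge1/(625s^2)$. One such rule satisfies $\Delta\le1/(s^2-1)$.*

Thus no local rule with standard error $O(N^{-1/2})$ is normal in time average under all admissible designs.

We turn to confidence sets. A procedure is *valid* if, for all means and all admissible designs, the upper limit of its expected proportion of misses is at most $\alpha$. We write $|C|$ for the Lebesgue measure of $C$.

Define a local rule $C^*$ as follows. Given $N\ge1$ responses, interpolate their partial sums by independent Brownian bridges, obtaining a path $(W_s)_{s\le N}$. Draw $t$ uniformly in $(N-1,N)$ and report
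$$C_N^*=\Big\{\theta:\ t\,\gamma\Big(\frac{W_t-\theta t}{\sqrt t}\Big)\,\inf_{0<s\le t}\frac1s\,g\Big(\frac{W_s-\theta s}{\sqrt s}\Big)\ge1\Big\}.\tag{5}$$
Put $C_0^*=\mathbb R$.

**Theorem 4.** *In model (4), the following hold.*

*(i) For all means, all designs and every $n$, the rule $C^*$ has at most $\alpha n$ expected misses up to time $n$. For all $\theta$ and $N\ge1$,*
$$E_\theta|C_N^*|=\frac{2\ell_\alpha}{\sqrt N+\sqrt{N-1}}.$$

*(ii) Every valid local rule satisfies $\limsup_N\sqrt N\sup_\theta E_\theta|C_N|\ge\ell_\alpha$.*

*(iii) Suppose that a valid procedure, local or not, reports a set of measure at most $\ell/\sqrt{N_i}$ whenever $N_i$ exceeds some fixed number. Then $\ell\ge\ell_\alpha$.*

**Remarks:** In (i) and (ii), coverage is required under feedback, while length is measured at a fixed sample size. We do not claim that the sets (5) are intervals, or that the bound in (iii) is attained.

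## 4 Application to sequential monitoring

In [1], $X_i$ is the empirical distribution function of probe interarrival times, with the $L_1$ norm, and $Y_i$ is a delay. If interarrival times are bounded by a timeout, these functions lie in a compact set, so $(A_3)$ is automatic. Under $(A_1)$ and $(A_2)$, the proportion of intervals $\widehat\phi_i\pm z\widehat\sigma_im_{k_i}^{-1/2}$ that contain $\phi(X_i)$ then tends to $1-\alpha$ in probability. This remains true when routing or congestion control reacts to the measurements.

In model (4) at the 95% level, Proposition 3 places the optimal mean length strictly above the classical one, by at most one third.

The usual moving window has no such guarantee, even on the real line. The example adapts the bisection attack on random sampling in [18].

**Proposition 4.** *Let $\phi=0$, $\sigma=1$, and let the errors be independent fair signs. Consider the Nadaraya-Watson estimator based on the past, with kernel $1_{[0,1]}$ and bandwidth $h_i=i^{-a}$, $a>0$. There is a bounded real design satisfying $(A_1)$ for which, almost surely, the estimate at $X_i$ times the square root of its window count tends to infinity along a set of times of density one.*

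## 5 Proof of the propositions and theorems

Throughout, $\zeta$ is an independent standard normal variable and $C$ denotes a constant.

### 5.1 Proof of Proposition 1

For $a\in\mathcal L_n$, the set $O_a=\{j\le n:d(X_j,X_a)\le2^{-k_a}\}$ has at least $4^{k_a}$ elements. We make a Vitali-type selection, starting from the smallest radii. Examine the founders by decreasing level, and keep $a$ if $O_a$ is disjoint from the sets already kept.

Every founder $a$ can be attached to a kept $b$ with $k_b\ge k_a$ and $O_a\cap O_b\ne\emptyset$. Then $d(X_a,X_b)\le2\cdot2^{-k_a}$. Two founders of level $k$ are more than $4\cdot2^{-k}$ apart, so at most one of each level is attached to $b$. Hence
$$\sum_{a\in\mathcal L_n}4^{k_a}\le\sum_{b\text{ kept}}\ \sum_{k\le k_b}4^k\le\frac43\sum_{b\text{ kept}}\mathrm{card}(O_b)\le\frac{4n}3.\qquad\square$$

### 5.2 Proof of Theorems 1 and 2

*Counting.* By (3) and $(A_3)$, for fixed $k$ the expected number of $i\le n$ with $k_i\le k$ is $o(n)$. Founders of higher level contribute at most $\frac43n\sup_{l>k}m_l4^{-l}$ to $\sum_{a\in\mathcal L_n} m_{k_a}$. Therefore, for every sequence $\omega_k\to0$,
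$$E\sum_{a\in\mathcal L_n}m_{k_a}=o(n),\qquad \sum_{i\le n}E\omega_{k_i}=o(n).\tag{6}$$
Also, for $i\le n$ we have $m_{k_i}\le\max\{m_k:4^k\le n\}=o(n)$.

*The noise term.* The window started at $j$ consists of $j$ and the next $m_{k_j}-1$ members of its cell. Let $l_{j,n}$ be the number of its members up to time $n$, and $S_{j,n}$ the sum of their errors.

Let $f$ be bounded, with three bounded derivatives and $Ef(\zeta)=0$. Put $h(t,x)=Ef(x+\sqrt{1-t}\,\zeta)$, so that $h(0,0)=0$, and define
$$\Psi_n=\sum_{j\le n}h\big(l_{j,n}/m_{k_j},\ S_{j,n}/\sqrt{m_{k_j}}\big).$$
At time $i$, at most $m=m_{k_i}$ terms change, counting the new one. Each passes from $h(t,x)$ to $h(t+1/m,x+\varepsilon_i/\sqrt m)$. The terms concerned and their arguments $(t,x)$ are $\mathcal F_{i-1}$-measurable.

Since $h(t,x)=Eh(t+1/m,x+\zeta/\sqrt m)$, each change is at most $C(1+|\varepsilon_i|)/\sqrt m$ in modulus. By Taylor's formula and $(A_1)$, its conditional mean is $O(m^{-p/2})$. The Doob decomposition of $\Psi$ gives
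$$E|\Psi_n|\le C\sum_{i\le n}Em_{k_i}^{1-p/2}+C\Big(\sum_{i\le n}Em_{k_i}\Big)^{1/2}=o(n).$$

Put $\widetilde T_i=m_{k_i}^{-1/2}\sum_{j\in J_i}\varepsilon_j$, or $0$ if $J_i$ is undefined. The sets $J_i$ are distinct complete windows. In a cell of level $k$, at most $m_k$ started windows are unused at time $n$, and at most $m_k$ members have no $J_i$. Thus (6) yields
$$E\Big|\sum_{i\le n}f(\widetilde T_i)\Big|=o(n).\tag{7}$$

*Studentization.* For the window started at $j$, with $m=m_{k_j}$, we have $E(S_{j,n}^2|\mathcal F_{j-1})\le m$. Hence $\sum_{i\le n}E\widetilde T_i^2\le n$.

For martingale differences and $1\le r\le2$, the inequality of [19] states that $E|\sum D_l|^r\le2\sum E|D_l|^r$. Applied to the members of this window up to time $n$, it gives
$$E\Big(\Big|\frac1m\sum_l(\varepsilon_l^2-1)\Big|^{p/2}\,\Big|\,\mathcal F_{j-1}\Big)\le Cm^{1-p/2}.$$
At level $k$, the bias of $\widehat\phi_i$ is at most $8L2^{-k}=o(m_k^{-1/2})$. Also, $\widehat\sigma_i$ is within $8L2^{-k}$ of
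$$\sigma\Big(m_k^{-1}\sum_{j\in J_i}\varepsilon_j^2-m_k^{-1}\widetilde T_i^2\Big)^{1/2}.$$
Summing over windows and using (6), we get $\sum_{i\le n}E(|T_i-\widetilde T_i|\wedge1)=o(n)$. So (7) holds for $T_i$. Approximating indicators by smooth functions, and using the continuity of $\Phi$, proves Theorem 1.

*Theorem 2.* The running sum of the errors in the cell founded at $a$ is a martingale, taken to be zero if $a$ is not a founder. Let $S_a^*$ be its maximal modulus up to time $n$. Doob's inequality gives $\sum_aE(S_a^*)^2\le4n$.

A miss at a time $i\le n$ in this cell forces $1\le N_i<\alpha(S_a^*)^2/4$. The values $N_i$ in a cell are distinct, so the expected number of misses is at most $\alpha n$.

If the cell has $n_a$ members at time $n$, Proposition 1 and the Cauchy-Schwarz inequality give
$$\sum_{i\le n,\ N_i\ge1}2^{k_i}N_i^{-1/2}\le2\sum_{a\in\mathcal L_n}2^{k_a}\sqrt{n_a}\le4n/\sqrt3.$$
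With (3), this proves the length bound. The last assertion follows from (6). $\square$

### 5.3 Proof of Proposition 2

*Step 1: integrability.* If $A_t>0$, the set $\{s\in[\alpha t/4,t]:\Lambda_s>1\}$ has measure at least $3\alpha t/4$. Its first and last thirds provide a set of pairs $(s_1,s_2)$, of area at least $(\alpha t/4)^2$, with $s_2-s_1\ge\alpha t/4$.

For a deterministic pair with this separation in $[\alpha t/4,t]$, the correlation of $U_{s_1}$ and $U_{s_2}$ lies in $[0,r]$, where $r=\sqrt{1-\alpha/4}$. On this interval, $\Lambda_s>1$ implies $U_s^2>v^2:=2\log t-C$. For large $t$,
$$P(|U_{s_1}|+|U_{s_2}|>2v)\le4e^{-v^2/(1+r)}.$$
Markov's inequality for the area gives $P(A_t>0)\le Ct^{-2/(1+r)}$, which is integrable at infinity.

Since $\sup_tA_t\le\int_0^\infty1_{\{A_t>0\}}dt$, this supremum is integrable. Applying the argument with $\alpha/2$, we obtain an integrable $G$ such that
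$$A_t\le G-\alpha t/2\quad\text{for all }t.\tag{8}$$
In particular $\ell_\alpha<\infty$. As $A$ is Lipschitz, allowing all integrable stopping times does not change (2).

*Step 2: optimal times.* Let $v_b(t,x)$ be the supremum of $E[A_\tau-A_t|B_t=x]$ over stopping times $t\le\tau\le b\vee t$. This function is continuous. Indeed, when $(t,x)$ varies, the integrand along the shifted Brownian path varies continuously in $L^1(ds\otimes P)$ on bounded time intervals.

We use the finite-horizon stopping theorem [20, Section 2]: for a bounded continuous gain process, the first time at which it meets its Snell envelope is optimal. Here this is the entrance time $\tau^b$ of $(t,B_t)$ into the closed set $D_b=\{v_b=0\}$.

As $b\to\infty$, the sets $D_b$ decrease to a closed set $D$. Since $EA_{\tau^b}\ge0$, (8) gives $E\tau^b\le2EG/\alpha$. So $\tau^b$ increases to an integrable time. At this time the process belongs to every $D_b$, so it is the entrance time into $D$. It attains $\ell_\alpha$ because $A$ is Lipschitz.

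By Brownian scaling,
$$\sup_bv_b(y,u\sqrt y)=y\sup_{\tau\ge1}E[A^y_\tau-A^y_1|B_1=u],$$
and the last supremum is non-increasing in $y$. Thus $D=\{(t,x):t\ge g(x/\sqrt t)\}$, and $g$ is lower semicontinuous. Also $g\ge\sqrt{2\pi}$, because $\Lambda_t>1$ for $t<\sqrt{2\pi}$. Consequently $q_t$ is a positive Borel function of the path, and
$$\tau_y:=\inf\{t>0:g(U_t)\le yt\}\quad\text{satisfies}\quad\{\tau_y>t\}=\{q_t>y\}.$$
By scaling, $\tau_y$ maximizes $EA^y_\tau$, and the law of $(tq_t,t\Lambda_t)$ does not depend on $t$. In particular $Eq_1=\int_0^\infty P(q_t>1)dt=E\tau_1<\infty$.

*Step 3: proof of (i).* Fix $\kappa>1$. For $j\in\mathbb Z$, put $y_j=\kappa^{-j}$ and $\sigma_j=\tau_{y_j}$. These times increase from $0$ to $\infty$. On $[\sigma_j,\sigma_{j+1})$ we have $\kappa q_t>y_j$. Comparing the optimal time $\sigma_j$ with $\sigma_j'=\sigma_j\vee(\tau\wedge\sigma_{j+1})$, we get
$$E\int_{\sigma_j\wedge\tau}^{\sigma_{j+1}\wedge\tau}\big(1_{\{\Lambda_t>\kappa q_t\}}-\alpha\big)dt\le E\big[A^{y_j}_{\sigma_j'}-A^{y_j}_{\sigma_j}\big]\le0 .$$
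Sum over $j$ and let $\kappa\downarrow1$.

*Step 4: proof of (ii).* For $x>0$, Fubini's theorem and scaling give
$$\begin{aligned}E[(xq_1)\wedge\Lambda_1-\alpha xq_1]&=\int_0^\infty E\big[1_{\{xq_1>t\}}(1_{\{\Lambda_1>t\}}-\alpha)\big]dt\\&=\int_0^\infty E\big[1_{\{xq_t>1\}}(1_{\{\Lambda_t>1\}}-\alpha)\big]dt=EA_{\tau_{1/x}}.\end{aligned}\tag{9}$$
This function of $x$ attains its maximum $\ell_\alpha$ at $x=1$.

We claim that $P(q_1=\Lambda_1)=0$. Since $q$ is monotone, $\Lambda_t-q_{t+}$ is a semimartingale on $[1,2]$. Its continuous quadratic variation has density $\Lambda_t^2B_t^2/t^2$, which is positive almost everywhere. By the occupation density formula [21, Chapter IV], this variation gives no mass to the times when the semimartingale vanishes. Those times therefore have Lebesgue measure zero, and scaling proves the claim.

We may now differentiate (9) at $x=1$, obtaining $E[q_11_{\{q_1<\Lambda_1\}}]=\alpha Eq_1$. Substituting into (9) gives $\ell_\alpha=E[\Lambda_11_{\{\Lambda_1\le q_1\}}]$. Scaling yields (ii). $\square$

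### 5.4 Proof of Theorem 4

We shall use the identity
$$\int_{\mathbb R}e^{\mu B_t-\mu^2t/2}d\mu=\sqrt t\,\Lambda_t.\tag{10}$$

We also use optional skipping. Fix $n$ and a regime, and let $\nu$ be its number of visits up to time $n$. Modify the design so that it stays in this regime after $n$, and list the errors of the regime as $\eta_1,\eta_2,\dots$. The visit times are predictable, so these variables are independent standard normal, and
$$(1_{\{\nu>N\}},\eta_1,\dots,\eta_N)\ \text{ is independent of }\ (\eta_j)_{j>N}.\tag{11}$$

*Proof of (i).* Interpolate the partial sums of $\eta$ by independent bridges to get a Brownian motion $B$. The true mean belongs to (5) exactly when $\Lambda_t\le q_t$. So the expected number of misses in this regime is at most $E\int_0^\nu1_{\{\Lambda_t>q_t\}}dt$.

By (11), $\pi_N=P(\nu>N|B)$ depends only on $(B_t)_{t\le N}$. It is non-increasing in $N$, and $\pi_n=0$. Hence, jointly with $B$, the variable $\nu$ has the law of the bounded stopping time $\min\{N:\pi_N\le v\}$, with $v$ independent and uniform on $(0,1)$. Proposition 2(i) bounds the expected misses by $\alpha E\nu$. Summing over regimes gives $\alpha n$.

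For fixed $t$, the expected measure of (5) is the integral over $\mu$ of the probability that the path $(B_s+\mu s)$ satisfies $\Lambda_t\le q_t$. By the Cameron-Martin formula, (10) and Proposition 2(ii), it equals $\ell_\alpha/\sqrt t$. Averaging over $t\in(N-1,N)$ proves (i).

*Proof of (ii) and (iii): one regime.* Suppose that a local rule has $\sup_\theta E_\theta|C_N|\le\ell/\sqrt N$ for $N\ge N_0$, where $\ell<\ell_\alpha$. Choose a stopping time $\tau\le b$ with $EA_\tau=\ell+2\delta$ and $\delta>0$. Since $A$ increases on $[0,1]$, we may take $\tau\ge1$. Its rescalings $\tau^{(m)}=m\,\tau(B_{m\cdot}/\sqrt m)$ lie in $[m,bm]$.

Independently of $B$ and of each other, draw $\theta$ uniformly on $[0,1]$ and $m$ with density proportional to $m^{-2}$ on $[M,M^2]$. Give the regime the responses $\theta+B_j-B_{j-1}$, and visit it $\nu=\lceil\tau^{(m)}\rceil$ times. We claim that, for all $M$ beyond a threshold depending only on $\tau,\alpha,\ell,N_0$,
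$$E[\text{number of misses}]\ge(\alpha+\delta/b)\,E\nu.\tag{12}$$

Let $\psi_t=P(\theta\in C_{\lfloor t\rfloor}|B)$. By the Cameron-Martin formula,
$$E[\psi_te^{\mu B_t-\mu^2t/2}]=\int_0^1P_{\theta+\mu}(\theta\in C_{\lfloor t\rfloor})\,d\theta .$$
Integrate over $|\mu|\le t^{-1/4}$, use $\theta+\mu$ as the outer variable, and multiply by $\sqrt t$. With $\Gamma_t=\int_{|v|\le t^{1/4}}e^{vU_t-v^2/2}dv$, we obtain
$$E[\psi_t\Gamma_t]\le\sqrt t\,(1+2t^{-1/4})\sup_\theta E_\theta|C_{\lfloor t\rfloor}|\le\ell+o(1).$$

Put $Q_t=t\int_0^\infty1_{\{\tau^{(m)}>t\}}m^{-2}dm$. Then $Q_t\le b$, and the law of $(Q_t,U_t)$ does not depend on $t$. Since $Q_1=\int_0^\infty1_{\{\tau^{(1/y)}>1\}}dy$, scaling gives
$$E[Q_1\wedge\Lambda_1-\alpha Q_1]\ge\int_0^\infty E\big[1_{\{\tau^{(1/y)}>1\}}(1_{\{\Lambda_1>y\}}-\alpha)\big]dy=EA_\tau .$$
Now $Q_t(1-\psi_t)+\Gamma_t\psi_t\ge Q_t\wedge\Gamma_t$. By monotone convergence, $E[Q_t\wedge\Gamma_t]\to E[Q_1\wedge\Lambda_1]$. Therefore, as $t\to\infty$,
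$$E[Q_t(1-\psi_t-\alpha)]\ge2\delta-o(1).\tag{13}$$

Let $p_t=\int_M^{M^2}1_{\{\tau^{(m)}>t\}}m^{-2}dm$. On $[bM,M^2]$ we have $p_t=Q_t/t-M^{-2}$. The integral of $p_t$ outside this interval is at most $b+b\log b$. By (13), as $M\to\infty$,
$$E\int_0^\infty p_t(1-\psi_t-\alpha)dt\ge(2\delta-o(1))\log M,\qquad E\int_0^\infty p_t\,dt\le b\log M.$$
The expected number of misses is at least $E\int_0^{\tau^{(m)}}(1-\psi_t)dt$, and $\nu\le(1+1/M)\tau^{(m)}$. This proves (12).

*Proof of (ii) and (iii): the design.* Visit the regimes $a=1,2,\dots$ in succession, using independent copies of this construction with $M=2+a^{1/4}$. The bridges and the values of $m$ are placed in $\mathcal F_0$, so the design is predictable. It is admissible because regime $a$ receives at least $a^{1/4}$ visits.

Conditionally on the earlier regimes, a procedure as in (iii) acts on the current one as a local rule with the stated length bound. So if (ii) or (iii) fails, (12) holds conditionally for all large $a$.

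Whether regime $a$ is opened by time $n$ is decided by the earlier regimes. The regime in progress at time $n$ has $O(\sqrt n)$ visits in all. Summing (12) gives at least $(\alpha+\delta/b)n-O(\sqrt n)$ expected misses, on average over the random means. By the reverse Fatou lemma, some deterministic sequence of means contradicts validity. $\square$

### 5.5 Proof of Theorem 3

Write $T^{(N)}=(\widehat\theta_N-\theta)/\widehat s_N$ and $T^{(0)}=0$.

*Lower bound.* Let $d_m$ be the supremum of
$$\Big|E_\theta\sum_{N<\tau}\big(1_{\{T^{(N)}\le u\}}-\Phi(u)\big)\Big|\Big/E_\theta\tau$$
over $\theta$, over $u\in\{0,-1/s\}$, and over stopping times $m\le\tau\le2m$ of the responses.

We have $\limsup d_m\le\Delta$. To see this, take nearly extremal choices along a subsequence with a common $u$. In phase $l$ of a design, repeat the $l$-th choice on fresh regimes. If the phases grow fast enough, the design is admissible. By the renewal-reward theorem, its average deviation at the end of phase $l$ is then asymptotic to the $l$-th ratio.

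Let $\xi_N=P(\widehat\theta_N\le0|Y_1,\dots,Y_N)-1/2$, where the probability is over the randomization. Put $H=m^{-1}\sum_{m\le N<2m}\xi_N$ and, for $m\le N<2m$,
$$D_N=E_0\Big[\sum_{N\le k<2m}\xi_k\,\Big|\,Y_1,\dots,Y_N\Big].$$
Let $\tau^\pm$ equal $2m$ if $\pm D_N>0$, and $N$ otherwise. Subtracting the two corresponding expectations gives $E_0|D_N|\le4md_m$. Since $|\xi_N|\le1/2$,
$$E_0H^2\le\frac2{m^2}\sum_{m\le N<2m}E_0[\xi_ND_N]\le4d_m.$$

Now take $\theta=m^{-1/2}$. For $N\ge m$ and $m$ large, $\widehat\theta_N\le0$ implies $T^{(N)}\le-1/s$. Using the constant times $m$ and $2m$, we obtain
$$E_\theta H\le\Phi(-1/s)-\tfrac12+3d_m.$$
The likelihood ratio of $2m$ responses has second moment $e^2$ under $P_0$. Hence $|E_\theta H|\le2e\sqrt{d_m}$, by the Cauchy-Schwarz inequality. As $d_m\le1$,
$$\frac{0.34}s\le\Phi(1/s)-\frac12\le(3+2e)\sqrt{d_m}\le8.5\sqrt{d_m}.$$
Thus $\Delta\ge1/(625s^2)$.

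*Upper bound.* Average the last $\lceil N/s^2\rceil$ responses and set $\widehat s_N=\lceil N/s^2\rceil^{-1/2}$. Put $b_N=N-\lceil N/s^2\rceil$. By (11), for $N\ge1$ the variable $T^{(N)}$ is standard normal and independent of $\{\nu>b_N\}$. So
$$E\sum_{N\ge1}1_{\{\nu>b_N\}}\big(1_{\{T^{(N)}\le u\}}-\Phi(u)\big)=0.$$
The sum runs over $1\le N<\nu s^2/(s^2-1)$, whereas the reports correspond to $0\le N<\nu$. These ranges differ by at most $\nu/(s^2-1)+2\cdot1_{\{\nu>0\}}$ terms. Sum over the regimes and use admissibility. $\square$

### 5.6 Proof of Proposition 3

*Lower bounds.* Let $b=1/\gamma(z)$. Then $EA_b=E[b\wedge\gamma(\zeta)^{-1}]-\alpha b=2z$. The event $\{\Lambda_b>1\}$ has probability $\alpha$. On this event, continuing until $\Lambda$ returns to $1$, or until time $b+1$, gives a strict gain. Hence $\ell_\alpha>2z$.

For $z\ge1$, take $\tau=\inf\{t\ge b:|B_t|\le t/\sqrt b\}$. Since $P(\tau>t)\le P(\zeta^2>t/b)$ for $t\ge b$, we have $\alpha E\tau\le2\alpha b\le4/z$.

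Given $U_t=u$, the process $B_s/s-u/\sqrt t$ is a Brownian motion in the time $1/s-1/t$. By the reflection principle, for $t>b$,
$$P(\tau\le t|U_t=u)\le P\big(1+|\zeta|\ge|u|\sqrt{b/t}\big)\le\frac{4t}{u^2b}.$$
Put $c=\sqrt{z^2+4\log z}$, so that $\gamma(c)=\gamma(z)/z^2$. Then
$$\begin{aligned}\ell_\alpha&\ge\int_{-c}^c\gamma(u)\int_0^{1/\gamma(u)}P(\tau>t|U_t=u)\,dt\,du-\frac4z\\&\ge2c-4\gamma(z)\int_z^c\frac{du}{u^2\gamma(u)}-\frac4z\ \ge\ 2c-\frac8z.\end{aligned}$$
The last step uses $u^{-2}\le u/z^3$ and $(1/\gamma)'=u/\gamma$.

*Upper bounds.* We bound occupation times in terms of $E\tau$ through Itô's formula, a method used for other functionals in [22]. For $\rho\in\{1,2\}$ let
$$U^\rho_t=\sqrt\rho\,t^{-\rho/2}\int_0^ts^{(\rho-1)/2}dB_s,\qquad w_\rho(r)=r^{2-\rho}e^{-r^2/2}.$$
For a non-negative $\chi\in C_c^\infty(0,\infty)$, put
$$f_1(u)=\int\frac{\chi(r)}{rw_1(r)}(u^2-r^2)_+dr,\qquad f_2(u)=\int\frac{\chi(r)}{w_2(r)}(|u|-r)_+dr.$$
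Differentiation and integration by parts give
$$f_\rho(u)+\frac\rho2\big(f_\rho''(u)-uf_\rho'(u)\big)=\int_0^{|u|}\frac{\chi'}{w_\rho}.$$
Let $\tau$ be bounded and $F(r)=E\int_0^\tau1_{\{|U_t^\rho|>r\}}dt$. Itô's formula for $tf_\rho(U^\rho_t)$ yields
$$0\le E[\tau f_\rho(U^\rho_\tau)]=\int\chi'F/w_\rho .$$
Thus $F/w_\rho$ is non-increasing. Define $c_1>1$ and $c_2>0$ by $c_1e^{(1-c_1^2)/2}=e^{-c_2^2/2}=\alpha$. Comparing with $r=1$ when $\rho=1$, and with $r\downarrow0$ when $\rho=2$, gives $F(c_\rho)\le\alpha E\tau$. By monotone convergence this extends to $\tau_1$.

Put $\psi_t=1_{\{|U_t^\rho|\le c_\rho\}}$. By (9) and scaling,
$$\ell_\alpha\le E[\Lambda_1\psi_1]+E[q_1(1-\psi_1-\alpha)]=E[\Lambda_1\psi_1]+E\int_0^{\tau_1}(1-\psi_t-\alpha)dt\le E[\Lambda_1\psi_1].$$
A drift $\mu$ shifts $U_1^\rho$ by $2\mu\sqrt\rho/(\rho+1)$. So (10) gives $E[\Lambda_1\psi_1]=c_\rho(\rho+1)/\sqrt\rho$.

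For $\rho=2$ this equals $3\sqrt{\log(1/\alpha)}$. For $\rho=1$ it equals $2c_1$, and Mills' ratio gives $c_1^2=z^2+4\log z+O(1)$. Together with the lower bound, this proves the expansion. $\square$

### 5.7 Proof of Proposition 4

Call $t_l=\lceil l^{4/3}\rceil$, $l\ge1$, the probe times, and put $x_l=-\sum_{1\le r<l}2^{-r}\varepsilon_{t_r}$. Set $X_{t_l}=x_l$, and $X_i=x_l+h_i$ for $t_{l-1}<i<t_l$. At such a non-probe time $i$, the window is $[x_l,x_l+2h_i]$.

For $r<l$, the difference $x_r-x_l$ has the sign of $\varepsilon_{t_r}$ and modulus below $2^{1-r}$. The window therefore contains no earlier probe with a negative error, and all but $O(\log i)$ of those with a positive error. Almost surely, they contribute $(1/2+o(1))i^{3/4}$ to the sum of responses.

Beyond a fixed index the non-probe covariates decrease, because $h_j-h_{j+1}$ dominates the movements of $x_l$. Apart from boundedly many, those in the window are thus consecutive among the non-probe times. By the law of the iterated logarithm, their errors sum to $O(\sqrt{i\log\log i})$.

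The window contains at most $i$ points. The statistic therefore exceeds $i^{1/4}/3$ at all sufficiently large non-probe times. $\square$
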